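# Individual Regret in Cooperative Stochastic Bandits with Little or No Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent must remember to obtain diameter-free individual regret in cooperative stochastic Multi-Armed Bandits (MAB). There are $A$ actions, $T$ rounds, and $m$ agents on an arbitrary connected graph. The agents may follow a data-independent schedule.

First, we show that agents who keep only their current action, and who only swap and imitate actions, can achieve individual regret $O(A\log A\,(\log^2T+T/m))$ for all gaps. Second, we prove that this is tight for fixed $A$: on a path, every schedule of swaps and pairwise imitations has regret $\Omega(\log^2T+T/m)$. Third, we show that $O(A)$ bits per agent suffice for regret $O(A\log A\,(1+\sqrt{T/m}))$ whenever $m\ge C\log^2(AT)$. For fixed $A$, this is the minimax rate of unrestricted agents, attained with constant memory and constant-size messages.

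## 1 Introduction

In cooperative stochastic MAB, agents at the vertices of a graph face the same bandit problem, and information crosses one edge per round. Barnea, Lancewicki and Mansour [2] proved that the regret of each agent can be bounded without reference to the graph. Their Coop-SE algorithm guarantees
$$O\Big(\sum_{\Delta_a>0}\frac{\log T}{m\Delta_a}+A^2+A\sqrt{\log T}\Big),$$
where $\Delta_a$ is the sub-optimality gap of action $a$. They also gave a minimax lower bound of $\Omega(\sqrt{AT/m}+\sqrt A)$.

### 1.1 Memory and individual regret bounds

In a large network, this bound is free of the gaps and almost free of the horizon. Yet every agent keeps counters whose size grows with the horizon. We ask whether the counters are needed.

A network can store its history collectively, for instance in the popularity of each action. The difficulty is that collective storage is slow to read, and a path leaves no time to spare. In $t$ rounds, only $O(t^2)$ samples can influence an agent on a path, while resolving a gap $\Delta$ takes about $\Delta^{-2}$ samples. Constant regret therefore requires using a constant fraction of all the information within reach.

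### 1.2 Key contributions

- We introduce Coop-Imitate, whose agents keep only an action. Its individual regret is $O(A\log A\,(\log^2T+T/m))$ on every connected graph (Theorem 1).
- We prove that no schedule of swaps and pairwise imitations improves either term on a path, for fixed $A$ (Theorem 2). The $\log^2T$ lower bound is our main technical result.
- We introduce Coop-Knockout, which uses $O(A)$ bits and has individual regret $O(A\log A\,(1+\sqrt{T/m}))$ (Theorem 3). When $T\le m$, one action and $O(1)$ further bits give regret $O(A\log A)$.

| Algorithm | Worst-case individual regret | Memory (bits) | Message (bits) |
|---|---|---|---|
| Coop-SE-CONGEST [2] | $\sqrt{AT\log T/m}+A^2+A\sqrt{\log T}$ | at least $A\log T$ | $\log(mA)$ |
| Coop-Imitate | $A\log A\,(\log^2T+T/m)$ | $\log A$ | $\log A$ |
| Coop-Knockout, $T\le m$ | $A\log A$ | $\log A$ | $\log A$ |
| Coop-Knockout, $m\ge C\log^2(AT)$ | $A\log A\,(1+\sqrt{T/m})$ | $A$ | $A$ |

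*Table 1: Orders of magnitude. All rows use a clock and a precomputed spanning tree. Coop-Imitate also uses public randomness.*

### 1.3 Relation to prior algorithms

Copying a more successful partner is a classical learning rule [15]. With two actions it is a biased voter model. We use the known self-duality of that model [17], and prove the version we need. Choosing partners at power-law distances follows spatial gossip [10]. Coop-Knockout combines noisy tournaments [8], Successive Elimination [7], and doubling clusters as in [2].

### 1.4 Related work

**Graph-dependent regret.** Earlier cooperative bounds involve the spectral gap [14] or the diameter [19].

**Finite memory.** An isolated agent with time-invariant finite memory has linear regret [6]. Cover [5] studied finite memory with a free clock, which is our convention.

**Learning by imitation.** Celis, Krafft and Vishnoi [4] analyze imitation on the complete graph. Su, Zubeldia and Lynch [16] prove eventual learning on regular and doubly stochastic graphs, through a coupling with a biased random walk that we also use. The closest regret bound we know is by Lazarsfeld and Alistarh [12]. They obtain average regret $O(\log A+\log^3m)$ on the complete graph, with constant means and rewards shared among agents. These protocols need no schedule. Ours use one, and obtain gap-free individual bounds on every connected graph.

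## 2 Model and problem formulation

**Multi-agent MAB:** We use the model of [2], with $A,T,m\ge2$. In each round, agent $v$ plays $a^v_t$, observes an independent reward in $[0,1]$, and exchanges messages with its neighbors. By private randomized rounding, we may assume that rewards are Bernoulli.

**Regret definition:** For the analysis, order the means as $\mu_1\ge\dots\ge\mu_A$. Put
$$\Delta_a=\mu_1-\mu_a,\qquad \delta_i=\mu_i-\mu_{i+1},\qquad p_i=i/A,\qquad \Lambda=\sum_{i<A}1/p_i=O(A\log A).$$
The individual regret of $v$ is
$$\mathfrak R^v_T=\sum_{t\le T}\mathbb E\,\Delta_{a^v_t}=\sum_{i<A}\delta_i\sum_{t\le T}\mathbb P(a^v_t>i).\tag{1}$$

**Memory:** An agent's rule may depend on the round, its identity, the graph, $T$, and a public random string. None of these depends on the rewards. Its *memory* is everything else that it keeps. A message received in one round may be forwarded in the next, and such messages count toward the message size.

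## 3 Warm-up: reduction to a line

We use two classical facts. The first is a form of the theorem that the cube of a connected graph is Hamiltonian [9].

**Lemma 1.** *The agents can be numbered $0,\dots,m-1$ so that consecutive agents are joined by walks of length at most 3, which together use each edge at most twice.*

*Proof.* Take the depth-first tour of a spanning tree, with visits numbered from 0. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. Visit $2j-1$ has odd depth. Either it is a last visit, or visit $2j$ is a first visit. So one of the two is listed, and consecutive listed visits are at most 3 apart. The tour uses each edge twice. ∎

Thus one *step* of communication on a line can be simulated in three rounds, during which the agents repeat their actions. This changes regret and message size by constant factors. From now on, $T$ counts steps.

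The second fact is that *odd–even transposition sort* realizes any permutation of $n$ consecutive positions in $n$ steps of disjoint adjacent swaps [11, §5.3.4].

## 4 The Coop-Imitate algorithm and individual regret guarantees

In an *imitation protocol*, the agents start with independent uniform actions. At each step, a *schedule* specifies disjoint pairs of agents at graph distance at most 3, and labels each pair in one of two ways.

- **Swap:** the two agents exchange actions.
- **Duel:** both adopt the action that just received the higher reward, with ties broken by a fair coin.

The schedule may be random, but it is independent of the rewards and private coins. A message contains an action, a reward bit and a tie-breaking bit. Between steps, an agent keeps only its action. In a duel, $a$ beats $a'$ with probability $(1+\mu_a-\mu_{a'})/2$.

**Algorithm 1 (Coop-Imitate).** On the line, repeat the following *generation*.

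1. Publicly draw $\ell\in\{1,\dots,m-1\}$ with probability proportional to $\ell^{-2}$, and a fair bit $c$.
2. Call $x$ and $x+\ell$ partners if $\lfloor x/\ell\rfloor\equiv c\pmod 2$ and $x+\ell<m$.
3. The pairs lie in disjoint intervals of at most $2\ell$ positions. Use $2\ell$ steps of swaps to bring the actions of partners next to each other.
4. Let these actions duel, and then undo the swaps.

**Theorem 1.** *On every connected graph, Coop-Imitate guarantees for every agent $v$*
$$\mathfrak R^v_T=O\Big(\Lambda\log^2m+T\min\Big\{\frac\Lambda m,\ e^{-m\Delta_2/(8A)}\Big\}\Big).$$

If $m\ge2T$, we cut the line into intervals of between $T$ and $2T$ agents and run the algorithm separately in each. This gives $O(\Lambda(\log^2T+T/m))$ for all $m$.

The second term is already $O(1)$ when $m\ge8A\ln T/\Delta_2$. For comparable gaps, this is the same order of network size at which the bound of [2] becomes gap-free.

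## 5 Individual regret analysis

We outline the argument here and give the full proof in Appendix A.

**From regret to one family.** Call the best $i$ actions good. By duality, the probability that $v$ holds a bad action is determined by the size of a single family of copies, started at $v$. At each duel with an outsider, this size takes one step of a biased random walk.

**Families cannot avoid outsiders.** Apart from these duels, the family's indicator vector evolves by pairwise averaging. Averaging drives a vector toward a constant, whereas an indicator stays $\{0,1\}$-valued. So duels with outsiders must be frequent. The delay is governed by the total variance $\Gamma$ left by averaging, summed over time.

**Combining the results.** The law $\ell^{-2}$ gives $\Gamma=O(\log m)$, and a generation lasts $O(\log m)$ steps in expectation. The regret bound is the product of the two.

## 6 Lower bound

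Coop-Imitate spends most of its time moving actions. One might hope to save a logarithm by handling several distances at once, or by holding duels during transport. This is impossible.

**Theorem 2.** *For every imitation protocol on the path with $m$ vertices, there is a Bernoulli instance on which*
$$\frac1m\sum_v\mathfrak R^v_T=\Omega\big(\log^2T+\min\{T,AT/m\}\big).$$

The intuition is as follows. Suppose that in time $2^k$ the location of a copy spreads over about $n_k$ positions. Two copies of one ancestor then meet about $\sum_k2^k/n_k$ times, and their duels are wasted. On a line, however, mixing requires trajectories to cross, and each agent hosts $O(1)$ crossings per step. All scales share this budget, which suggests $\sum_kn_k/2^k=O(1)$. By Cauchy–Schwarz, the waste is then $\Omega(\log^2T)$.

Appendix B gives the proof, which must handle schedules that are irregular in space and time. It takes the idea of summing over scales from Markov convexity [13], and the idea of counting crossings from incidence geometry [18].

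## 7 Finite-memory results

Theorem 2 concerns imitation protocols only. A constant number of extra bits, used differently, removes the logarithms.

**Algorithm 2 (Knockout$(S,b,L)$).** Here $S$ is a set of actions, and $b\le m$ are powers of two.

1. Each dyadic interval of $b$ agents draws a uniform action from $S$.
2. For $n=b,2b,\dots,m/2$, each dyadic interval of $n$ agents plays its action and sums $Ln$ rewards per agent. Sibling intervals then adopt the action with the larger sum, breaking ties by a fair coin.

The key fact is that $n$ agents with $O(1)$ bits each can sum $n^2$ rewards in $O(n)$ steps. For $T\le m$, Coop-Knockout is just Knockout$([A],1,1)$. For longer horizons, it then discards the clearly bad actions and holds a second, slower tournament.

**Theorem 3.** *On every connected graph, Coop-Knockout has the following guarantees for every agent $v$.*

1. *If $T\le m$, then $\mathfrak R^v_T=O(A\log A)$. The memory is one action and $O(1)$ bits, and messages have $O(\log A)$ bits.*
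2. *If $m\ge C\log^2(AT)$ for a suitable absolute constant $C$, then $\mathfrak R^v_T=O(A\log A\,(1+\sqrt{T/m}))$. Memory and messages have $O(A)$ bits.*

For fixed $A$, this matches the lower bound of [2], which allows unlimited memory and communication. The proof is in Appendix C.

## 8 Future work

Our bounds are tight in $T$ and $m$, but we do not determine the best dependence on $A$. For large $A$, the leading term of Theorem 3 is worse than that of Coop-SE. We also leave open whether identical automata, without a clock or a spanning tree, can attain the same rates.

## A Proof of Theorem 1

### A.1 Definitions and duality

Fix labelled matchings $M_1,M_2,\dots$, with no restriction on distances. The *$\delta$-process* is a random set of agents $X_t$, updated at time $t$ by $M_t$. A swap exchanges memberships. A duel with exactly one participant in the set is called a *jump*. It puts both participants in the set with probability $(1+\delta)/2$, and removes both otherwise. Other duels change nothing.

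Order the jumps by time, and in a fixed order within each matching. Jump $j$ occurs at time $t_j$ and changes the size by $\xi_j=\pm1$. We draw the signs $\xi_j$ in advance, i.i.d. with mean $\delta$ and independently of the matchings. Let $z_j$ be the row vector with entries $1/2$ at the two participants.

Let $W_t$ be the doubly stochastic matrix that averages the duelling pairs of $M_t$ and transposes its swapping pairs. Put $\Phi_{s,t}=W_{s+1}\cdots W_t$. By induction on $t$,
$$\mathbf 1_{X_t}=\mathbf 1_{X_s}\Phi_{s,t}+\sum_{j:\,s<t_j\le t}\xi_j\,z_j\Phi_{t_j,t}.\tag{2}$$
For $0<\delta\le1/2$, write $q=\frac{1-\delta}{1+\delta}$ and $\rho=1-q\in[\delta,2\delta]$.

**Lemma 2.** *Let $X_0$ contain each agent independently with probability $p$. Let $N$ be the final size of the $\delta$-process started from $\{v\}$ and run on $M_t,\dots,M_1$. Then $\mathbb E\,q^N=q$, and*
$$\rho\,\mathbb P(v\in X_t)=1-\mathbb E(1-p\rho)^N,\qquad \rho\,\mathbb P(v\notin X_t)\le\mathbb E\big[e^{-p\rho N}(1-q^N)\big].$$

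*Proof.* Let $H(S,B)=q^{|S\cap B|}$. We claim that applying one swap or duel to $S$ gives the same expected value of $H$ as applying it to $B$. This is clear for a swap. For a duel on a pair $e$, consider the factor of $H$ that comes from $e$.

- If one set misses $e$, or both contain it, the factor does not change.
- If both sets meet $e$ once, both expectations are $\frac{1+\delta}2q+\frac{1-\delta}2$.
- Otherwise the two expectations are $q$ and $\frac{1+\delta}2q^2+\frac{1-\delta}2$, which are equal.

Hence the transition matrix $K$ of each operation satisfies $KH=HK^\top$, and so $K_1\cdots K_rH=H(K_r\cdots K_1)^\top$. Taking $B=\{v\}$ and averaging over $X_0$ gives the identity. The case $p=1$ gives $\mathbb Eq^N=q$. Therefore $\rho\,\mathbb P(v\notin X_t)=\mathbb E[(1-p\rho)^N-q^N]$, and the integrand is at most $(1-p\rho)^N(1-q^N)$. ∎

### A.2 Averaging

In the rest of this appendix, $M_1,M_2,\dots$ are the i.i.d. partner matchings of the generations, with every pair labelled as a duel. For a vector $f$ with average entry $\bar f$, let $|f|^2=\sum_x(f_x-\bar f)^2$. Define
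$$\Gamma=\max_x\sum_{t\ge0}\mathbb E\,|e_x\Phi_{0,t}|^2,$$
where $e_x$ is the unit vector at $x$. The next proof applies Nash's method (see [3]) to an averaging process [1].

**Lemma 3.** $\Gamma\le96\ln m$.

*Proof.* Positions $x<y$ are partners with probability at least $1/(4(y-x)^2)$. Hence
$$\mathbb E|fW_1|^2\le|f|^2-\tfrac18\mathcal E(f),\qquad\text{where }\ \mathcal E(f)=\sum_{x<y}\frac{(f_x-f_y)^2}{(x-y)^2}.$$
The pairs inside an interval $B$ contribute at least $|B|^{-1}\sum_{x\in B}(f_x-\bar f_B)^2$ to $\mathcal E(f)$, where $\bar f_B$ is the average on $B$.

Let $f$ be a probability vector. Put $u=\sum_xf_x^2=|f|^2+1/m$ and $h=\lceil2/u\rceil\le3/u$. If $h\le m$, partition the line into intervals with sizes in $[h,2h)$. This gives $\mathcal E(f)\ge(u-1/h)/(2h)\ge u^2/12$. If $h>m$, the whole line gives $\mathcal E(f)\ge|f|^2/m\ge u|f|^2/3$. In both cases $\mathcal E(f)\ge u|f|^2/12$.

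By Jensen's inequality, $y_t=\mathbb E|e_x\Phi_{0,t}|^2$ satisfies $y_t-y_{t+1}\ge y_t(y_t+1/m)/96$. Therefore
$$\sum_ty_t\le96\sum_t\frac{y_t-y_{t+1}}{y_t+1/m}\le96\int_0^{1-1/m}\frac{dy}{y+1/m}=96\ln m.\qquad∎$$

### A.3 Time spent at each size

**Lemma 4.** *Start the $\delta$-process from one agent, and let $1\le K<m/4$ be an integer. The expected number of times $t$ with $|X_t|\in[K,2K)$ is at most $7200\,\Gamma K\rho/(1-q^K)$.*

*Proof.* Put $n=16K\min\{8K,1/\delta\}$. A *segment* starts at each time $s$ with $|X_s|\in[K,2K)$ that is not in an earlier segment. It contains all $t\ge s$ such that at most $n$ jumps occur in $(s,t]$.

*Number of segments.* Indexed by jumps, the size follows the walk $1+\xi_1+\dots+\xi_j$, absorbed at 0. We use the gambler's-ruin formulas. The walk reaches $K$ with probability $\rho/(1-q^K)$. From level $l$, it never returns to $l$ with probability
$$\delta+\frac{\delta q^l}{1-q^l}=\frac{\delta}{1-q^l}.$$
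So from any start, it visits $l$ at most $\min\{2l,1/\delta\}$ times in expectation. Its expected exit time from $(0,4K)$ is thus at most $n/4$.

Start the walk in $[K,2K)$. To be in this range after more than $n$ jumps, it must do one of two things. It may fail to exit $(0,4K)$ within $n$ jumps, which has probability at most $1/4$. Or it may reach $4K$ and return to $2K$, which has probability at most
$$\frac{1-q^{2K}}{1-q^{4K}}\,q^{2K}\le\frac12.$$
Segment starts are more than $n$ jumps apart. Their number is therefore at most the number of greedily chosen visits of the walk to $[K,2K)$ with this spacing. By the strong Markov property, its expectation is at most $4\rho/(1-q^K)$.

*One segment.* Condition on the history up to its start $s$, and renumber the later jumps from 1. Let $g_j(t)=z_j\Phi_{t_j,t}$ if jump $j$ has occurred by time $t$, and $g_j(t)=0$ otherwise. Set
$$f(t)=\mathbf 1_{X_s}\Phi_{s,t}+\sum_{j\le n}(\xi_j-\delta)g_j(t)+\delta\sum_{j\le n}g_j(t).$$
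By (2), $f(t)=\mathbf 1_{X_t}$ throughout the segment.

Use the seminorm $\|f\|^2=\mathbb E\sum_{t\ge s}|f(t)|^2$. The first term has seminorm at most $2K\sqrt\Gamma$. The matchings after $t_j$ are independent of the past, so $\|g_j\|\le\sqrt\Gamma$. Also, $g_j$ is determined by the matchings and $\xi_1,\dots,\xi_{j-1}$, so the terms $(\xi_j-\delta)g_j$ are orthogonal. Hence
$$\|f\|\le(2K+\sqrt n+\delta n)\sqrt\Gamma\le30K\sqrt\Gamma.$$
When $|X_t|\in[K,2K)$, we have $|\mathbf 1_{X_t}|^2=|X_t|(1-|X_t|/m)\ge K/2$. So a segment contains at most $1800K\Gamma$ such times in expectation. ∎

### A.4 Combining the results

Fix $i$ with $\delta_i>0$, and put $\delta=\delta_i/2$ and $p=p_i$. An action in $\{1,\dots,i\}$ beats any action outside this set with probability at least $(1+\delta)/2$. Coupling duel by duel, the holders of these actions after $g$ generations contain the $\delta$-process $X_g$ started from their initial set.

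Apply Lemma 2 conditionally on the schedule. Since $\mathbb E[1-q^N]=\rho$, every agent $u$ satisfies
$$\mathbb P(u\notin X_g\mid\text{schedule})\le e^{-p\rho m/4}+B_u(g),$$
where $B_u(g)=\rho^{-1}\mathbb E[e^{-p\rho N}(1-q^N)\mathbf 1_{N<m/4}\mid M_1,\dots,M_g]$.

Reversing $M_1,\dots,M_g$ preserves their law. So Lemma 4, summed over the powers of two $K<m/4$, gives
$$\sum_g\mathbb EB_u(g)\le7200\,\Gamma\sum_KKe^{-p\rho K}(1+q^K)=O\Big(\frac{\Gamma}{p\rho}\Big).$$

At each step of generation $g+1$, agent $v$ plays an action that one of at most two agents held after generation $g$. These agents are determined by the step and the current draw $(\ell,c)$. Let $c_u$ count the steps at which $u$ is one of them. Then $c_u$ is independent of $B_u(g)$, its law does not depend on $g$, and
$$\sum_u\mathbb Ec_u\le2\,\mathbb E[4\ell+1]=O(\log m).$$
With Lemma 3, we obtain
$$\sum_{t\le T}\mathbb P(a_t^v>i)\le2Te^{-mp_i\delta_i/8}+O\Big(\frac{\log^2m}{p_i\delta_i}\Big).$$
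The left side is nonincreasing in $i$, so we may replace $p_i\delta_i$ by $\max\{p_i\delta_i,\Delta_2/A\}$. Substitute into (1), and use $\sum_i\delta_i\le1$ and $\delta_ie^{-mp_i\delta_i/8}\le8/(mp_i)$. This proves Theorem 1. ∎

## B Lower Bound

### B.1 An inequality for Markov chains on a line

**Lemma 5.** *Let $n=2^J$ with $J\ge1$. Let $W_1,\dots,W_n$ be doubly stochastic $m\times m$ matrices with $W_t(x,y)=0$ for $|x-y|>3$. Suppose that numbers $\sigma(s,y)\in[0,1]$, for $0\le s<n$, satisfy*
$$\sum_{s<t}\sum_y\sigma(s,y)\,\Phi_{s,t}(y,x)^2\le1\qquad\text{for all }t\le n\text{ and all }x.\tag{3}$$
*Then their average $\bar\sigma$ is $O(1/J^2)$.*

*Proof.* We may assume that $J$ is large and $\bar\sigma\ge J^{-2}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $Y$ be the Markov chain with transitions $W_t$ and a uniform start. All its marginals are uniform. Write $\sigma_s=\sigma(s,Y_s)$.

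A *bridge of level $k$* is a triple $\beta=(I,a,b)$, where $I=[s_0,s_1)\subseteq[0,n)$ is a dyadic interval of length $2^k$ and
$$\phi(\beta):=\Phi_{s_0,s_1}(a,b)>0.$$
Let $\mathbb P_\beta$ and $\mathbb E_\beta$ denote conditioning on $Y_{s_0}=a$ and $Y_{s_1}=b$. Define
$$\psi(\beta)=2^{-k}\sum_{s\in I}\mathbb E_\beta\sigma_s,\qquad\nu_k(\beta)=\frac{2^k\phi(\beta)\psi(\beta)}{mn\bar\sigma},\qquad\nu=\frac1J\sum_{k=1}^J\nu_k.$$
Each $\nu_k$ is a probability measure on the bridges of level $k$.

For $k\ge1$, let $I^-,I^+$ be the halves of $I$, and let $P,Q$ be the transition matrices across them. Under $\mathbb P_\beta$, the position at the middle time, called the *midpoint*, has law
$$\pi_\beta(x)=P(a,x)Q(x,b)/\phi(\beta).$$
It determines two children, $\beta^-=(I^-,a,x)$ and $\beta^+=(I^+,x,b)$.

**Step 1: most bridges resemble their children.** Choose a child $\beta'$ by a fair coin, and put
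$$\theta=\psi(\beta')/\psi(\beta),\qquad\kappa=\phi(\beta')/\phi(\beta).$$
The Markov property gives $\mathbb E_\beta\theta=1$, and double stochasticity gives $\mathbb E_\beta[1/\kappa]\le1$. If $\beta\sim\nu_k$ and the law of $\beta'$ is reweighted by $\theta$, then $\beta'\sim\nu_{k-1}$.

Let $\mathbf E$ average over $\beta\sim\nu$ and then over $\beta'$, without reweighting. Telescoping over $k$, and using $\phi,\psi\le1$ and Jensen's inequality, gives
$$\mathbf E[\theta\ln\theta]\le\frac1J\ln\mathbb E_{\nu_J}\frac1\psi\le\frac1J\ln\frac1{\bar\sigma}\le\frac{2\ln J}J,$$
$$\mathbf E[\theta\ln\kappa]\le\frac1J\ln\mathbb E_{\nu_J}\frac1\phi\le\frac1J\ln\frac{6n+1}{\bar\sigma}\le1.$$
Apply $\theta u\le\theta\ln\theta-\theta+e^u$ with $u=\max\{0,-\ln\kappa\}$. It gives $\mathbf E[\theta u]\le2$, and hence $\mathbf E[\theta|\ln\kappa|]\le5$. Pinsker's inequality gives $\mathbf E|\theta-1|\le2\sqrt{\ln J/J}$.

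By Markov's inequality, there is an absolute constant $C_0$ such that $\theta,\kappa\in[1/C_0,C_0]$ with probability at least $39/40$. Call a midpoint *balanced* for $\beta$ if this holds for both children. A midpoint is unbalanced with probability at most $1/20$. So, with $\nu$-probability at least $9/10$,
$$\pi_\beta(\text{balanced})\ge1/2.\tag{4}$$

Next, define
$$F(\beta)=2^{-k}\sum_{s\in I}\mathbb E[\sigma_s\mid Y_{s_0}=a],\qquad F'(\beta)=2^{-k}\sum_{s\in I}\mathbb E[\sigma_s\mid Y_{s_1}=b].$$
By the definition of $\nu$, both $F/\psi$ and $F'/\psi$ have $\nu$-mean at most 1. Call $\beta$ *regular* if (4) holds and $F,F'\le10\psi$. Then $\nu(\text{regular})\ge7/10$.

**Step 2: condition (3) forces spreading.** Define
$$Z(\beta)=\sum_{s\in I^-,\,t\in I^+}\mathbb E_\beta\big[\sigma_s\sigma_t\,\Phi_{s,t}(Y_s,Y_t)\big].$$
Condition (3) says that $\mathbb E[\sum_{s<t}\sigma_s\Phi_{s,t}(Y_s,Y_t)\mid Y_t]\le1$. Each pair $s<t$ is separated by the halves of exactly one dyadic interval. Multiplying by $\sigma_t$ and summing over $t$ therefore gives $\sum_\beta\phi Z/m\le n\bar\sigma$. Hence
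$$\mathbb E_\nu\big[Z/(2^k\psi)\big]\le1/J.\tag{5}$$

Let $\beta$ be regular, and sum over $s\in I^-$ and $t\in I^+$. The two halves are independent given the midpoint, so (4) gives
$$\sum_{s,t}\mathbb E_\beta[\sigma_s\sigma_t]=4^{k-1}\,\mathbb E_\beta[\psi(\beta^-)\psi(\beta^+)]\gtrsim4^k\psi^2.$$
Since $\mathbb P_\beta(Y_s=y,Y_t=z)=\Phi_{s_0,s}(a,y)\Phi_{s,t}(y,z)\Phi_{t,s_1}(z,b)/\phi$, we also have
$$\sum_{s,t}\mathbb E_\beta\Big[\frac{\sigma_s\sigma_t}{\Phi_{s,t}(Y_s,Y_t)}\Big]\le\frac{4^kFF'}\phi\lesssim\frac{4^k\psi^2}\phi.$$
Cauchy–Schwarz now yields $Z\gtrsim4^k\psi^2\phi$.

Let $\mathcal B$ be the set of regular bridges with $Z/(2^k\psi)\le5/J$. By (5),
$$\nu(\mathcal B)\ge1/2,\qquad\text{and}\qquad2^k\phi\psi\lesssim1/J\ \text{ on }\mathcal B.\tag{6}$$

**Step 3: the crossing budget.** For a dyadic interval $I$ of length at least 2 and positions $x,y$, put
$$\alpha=\sum_a\min\{P(a,x),P(a,y)\},\qquad\alpha'=\sum_b\min\{Q(x,b),Q(y,b)\}.$$
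We claim that
$$\sum_{I,x,y}(\alpha\alpha')^2\le56\,m(n+1).\tag{7}$$

Let $Y'$ be an independent copy of $Y$. Call $t$ a *contact* if $|Y_t-Y'_t|\le3$. The expected number of contacts is at most $7(n+1)/m$. The difference $Y-Y'$ changes by at most 6 per step. So a time interval in which it takes both a nonpositive and a nonnegative value contains a contact.

Condition on the positions $x,y$ at the middle time of $I$, say with $x\le y$. Then $Y_{s_0}\ge Y'_{s_0}$ has probability
$$\sum_{a\ge a'}P(a,x)P(a',y)\ge\alpha^2/2.$$
Independently, $Y_{s_1}\ge Y'_{s_1}$ has probability at least $\alpha'^2/2$. Thus both closed halves of $I$ contain a contact with probability at least $\sum_{x,y}(\alpha\alpha')^2/(4m^2)$.

The number of such intervals is at most twice the number of contacts. Indeed, either the middle time is a contact, or it lies strictly between two consecutive contacts in $[s_0,s_1]$. In the latter case, it is the unique integer strictly between them that is divisible by the largest power of two. A dyadic interval is determined by its middle time. This proves (7).

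**Step 4: combining the results.** Put $\Sigma=Jmn\bar\sigma$, and let
$$D(I,x,y)=\sum_\beta2^k\phi(\beta)\psi(\beta)\,\pi_\beta(x)\pi_\beta(y).$$
The sum is over the bridges $\beta=(I,a,b)\in\mathcal B$ for which both $x$ and $y$ are balanced. By (4) and (6), $\sum_{I,x,y}D\ge\Sigma/8$. Also define
$$H=2^k\sum_a\psi(I^-,a,x)P(a,x)P(a,y),\qquad H'=2^k\sum_b\psi(I^+,x,b)Q(x,b)Q(y,b).$$
Summing first over $y$ shows that $\sum_{I,x,y}H\le2\Sigma$ and $\sum_{I,x,y}H'\le2\Sigma$.

In each term of $D$, the four numbers $P(a,x),P(a,y),Q(x,b),Q(y,b)$ are within a factor $C_0$ of $\phi$. The values of $\psi$ at the children are within a factor $C_0$ of $\psi(\beta)$. The term is therefore of order $2^k\psi\phi^3$. Bounding it in three ways, with (6) for the first, gives
$$D\lesssim\alpha\alpha'/J,\qquad D\lesssim H\alpha',\qquad D\lesssim H'\alpha.$$
Hence $D^3\lesssim(\alpha\alpha')^2HH'/J$. Hölder's inequality and (7) give
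$$\Sigma^3\lesssim\frac1J\Big(\sum(\alpha\alpha')^2\Big)\Big(\sum H\Big)\Big(\sum H'\Big)\lesssim\frac{mn}J\,\Sigma^2.$$
Thus $Jmn\bar\sigma\lesssim mn/J$, as required. ∎

### B.2 Proof of Theorem 2

Give $pA$ actions mean $(1+\delta)/2$, and give the others mean $(1-\delta)/2$. The holders of optimal actions then form exactly a $\delta$-process $X_t$. Our choices of $p$ and $\delta$ will not depend on the schedule, so we may fix the schedule. Also fix $t<T$.

**The term $\log^2T$.** Take $pA=\lfloor A/2\rfloor$, so that $1-p\rho\ge1-\rho/2=1/(1+\delta)$. In the reversed process of Lemma 2, let $U_v$ count the jumps and $U_v^-$ the downward jumps. The likelihood ratio of a history, relative to the 0-process, is
$$(1+\delta)^{N-1}(1-\delta^2)^{U_v^-}.$$
Write $\mathbb E_0$ for expectation under the 0-process. Lemma 2 and $\mathbb E_0U_v^-=\mathbb E_0U_v/2$ give
$$\mathbb P(v\in X_t)\le\frac12+\frac{1-\mathbb E_0(1-\delta^2)^{U_v^-}}{2\delta}\le\frac12+\frac\delta4\,\mathbb E_0U_v.\tag{8}$$

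Pad the reversed schedule with empty matchings to length $n=2^J\in[T,2T)$. Run it with a different initial color at each agent, deciding duels by fair coins. Each color class is a 0-process. Let $\sigma(s,y)$ be the probability that $y$ duels against a different color at step $s+1$. Then $\sum_v\mathbb E_0U_v=mn\bar\sigma$.

Apply (2) to color $v$, at a position $x$ and a time $r$. If a member $y$ takes part in a jump at step $s+1$, the jump contributes $\pm\Phi_{s,r}(y,x)$. These contributions are orthogonal, so
$$\sum_{s<r}\sum_y\mathbb P_0\big(y\text{ has color }v\text{ and duels another color at step }s+1\big)\,\Phi_{s,r}(y,x)^2\le\mathbb P_0(x\text{ has color }v\text{ at time }r).$$
Summing over $v$ gives (3). By Lemma 5, $\frac1m\sum_v\mathbb E_0U_v\le Cn/J^2$ for an absolute constant $C$.

Choose $\delta=\min\{1/2,J^2/(Cn)\}$. By (8), at every step the expected fraction of agents playing a sub-optimal action is at least $1/4$. The average regret is at least $\delta T/4=\Omega(\log^2T)$.

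**The term $\min\{T,AT/m\}$.** Take $p=1/A$ and $\delta=\min\{1/2,A/(8m)\}$. By concavity,
$$1-q^N\ge\frac Nm(1-q^m)\ge\frac{N\rho}{1+m\rho}.$$
Since $\mathbb E[1-q^N]=\rho$, we get $\mathbb EN\le1+m\rho$. Lemma 2 then gives
$$\mathbb P(v\in X_t)\le p\,\mathbb EN\le\frac{1+2m\delta}A\le\frac34.$$
Every agent thus has regret at least $\delta T/4$. The worse of the two instances proves the theorem. ∎

## C Bounded Memory

We may assume that $m$ is a power of two. To arrange this, remove fewer than half of the agents, all at odd positions. A removed agent relays messages and repeats the last action of its left neighbor. This changes our bounds only by constant factors.

### C.1 Counting

**Lemma 6.** *Let $n=2^K$ and $\log s=O(n)$. Consider a line of $n$ agents, with $O(1)$ bits of memory each and $O(1)$-bit messages. In $O(n+s)$ steps, they can read $s$ bits per agent at predetermined steps and compute the sum in binary.*

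*Proof.* In an interval of $2^k$ agents, odd–even transposition sort performs any fixed rearrangement of the stored bits in $O(2^k)$ steps. Hence two numbers stored in the interval can be added or compared in $O(2^k)$ steps: interleave their digits, pass a carry along, and undo the rearrangement.

Give each dyadic interval of size $2^k$ its own register of $3k+1$ bits, stored inside the interval. Allocating from small intervals to large ones, 8 bits per agent suffice, because $\sum_{k\ge0}(3k+1)2^{-k}=8$.

The procedure Count(0) reads one bit. For $k\ge1$, Count($k$) clears its register and repeats the following $r_k$ times: run Count($k-1$) in both halves in parallel, then add both results to the register. Take $r_k=4$ for $k\le\lceil K/2\rceil$, and $r_k=1$ otherwise. The result is at most $8^k$, so it fits in the register.

The running time satisfies $\tau_k\le r_k(\tau_{k-1}+O(2^k))$. Thus $\tau_k=O(4^k)$ for $k\le\lceil K/2\rceil$, and $\tau_K=O(n)$. In Count($K$), each agent reads $4^{\lceil K/2\rceil}\ge n$ bits.

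Run Count($K$) a total of $\lceil s/n\rceil$ times, replacing each agent's reads after its $s$-th by zeros. Accumulate the results in one more register of $O(n)$ bits. ∎

### C.2 The tournament

**Lemma 7.** *Let $b\ge\log_2L$ and $\varepsilon=1/(b\sqrt L)$. Suppose that $S$ contains an optimal action and that all gaps in $S$ are at most $\varepsilon$. Then each agent has regret $O(\Lambda\sqrt L)$ during Knockout$(S,b,L)$, and the winner has expected gap $O(\Lambda/(m\sqrt L))$.*

*Proof.* Relabel the actions of $S$ by decreasing mean, and define $\delta_i$ within $S$. Distributing the initial actions takes $O(b)$ steps, during which the agents play actions from $S$. This costs $O(b\varepsilon)=O(1)$. By Lemma 6, phase $k$, whose intervals have size $b2^k$, takes $O(Lb2^k)$ steps. Each interval sums $4^k/\varepsilon^2$ rewards.

Fix $i<|S|$ with $\gamma=\delta_i/\varepsilon\in(0,1]$. Let $x_k$ be the probability that an interval enters phase $k$ with an action outside the best $i$. Then $x_0\le e^{-p_i}$. Sibling intervals are independent, so stochastic domination and Hoeffding's inequality give
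$$x_{k+1}\le x_k^2+2\eta_kx_k(1-x_k),\qquad\eta_k=\min\{1/2,e^{-4^k\gamma^2}\}.$$
The right side is increasing in $x_k$ and is at most $x_k$.

Choose $k_0$ with $2\le2^{k_0}\gamma<4$. Define $u_0=p_i$ and $u_{j+1}=2u_j(1-2^{-j-2})$, so that $2^{j-1}p_i\le u_j\le2^j$. We claim that $x_{k_0+j}\le e^{-u_j}$. This holds for $j=0$. For the inductive step, note that $\eta_{k_0+j}e^{u_j}\le\exp(2^j-4^{j+1})\le2^{-j-2}$. Therefore
$$x_{k_0+j+1}\le e^{-2u_j}\big(1+2\eta_{k_0+j}u_je^{u_j}\big)\le e^{-u_{j+1}}.$$
Together with $x_k\le e^{-p_i}$ for $k\le k_0$, this gives
$$x_k\le\exp(-2^kp_i\gamma/8)\qquad\text{for every }k.$$

During a phase, an agent plays either its interval's old action or its new one. So index $i$ contributes to (1) at most
$$\delta_i\sum_kO(Lb2^k)\,e^{-2^kp_i\gamma/8}=O(Lb\varepsilon/p_i)=O(\sqrt L/p_i).$$
For the winner, $2^k=m/b$, and so $\delta_ix_k\le8/(p_im\sqrt L)$. Summing over $i$ proves both claims. ∎

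### C.3 Proof of Theorem 3

Coop-Knockout has three stages, and stops whenever the horizon ends.

**Stage 1.** Run Knockout$([A],1,1)$, and let $\hat a$ be the winner. By Lemma 7, the regret is $O(\Lambda)$ and $\mathbb E\Delta_{\hat a}=O(\Lambda/m)$. If $T\le2m$, play $\hat a$ until the end. By Lemma 6, each agent needs one action and $O(1)$ bits. This proves part 1.

Otherwise, put $L=\lceil T/m\rceil$. Let $b$ be the least power of two with $b\ge\log_2L$, and let $\varepsilon=1/(b\sqrt L)$. The assumption on $m$ gives $b\le m$ and $b\ln(AT)=O(m)$.

**Stage 2.** Every agent stores a set $S$, initially $[A]$. For $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, every agent samples every action in $S$ exactly
$$s_j=\big\lceil32\cdot4^j\ln(AT)/m\big\rceil$$
times. The network then removes the actions whose empirical mean is more than $2^{-j-1}$ below the largest.

To implement this, run $A$ copies of Lemma 6 in parallel, expanding each reading step into $A$ steps. The largest sum is found by one sweep from the most significant digit, carrying the set of remaining candidates. Comparing all sums with the threshold and broadcasting $S$ takes $O(m)$ further steps. So iteration $j$ uses $O(A)$ bits per agent and $O(m+As_j)$ steps. When no sample is required, the agents play $\hat a$ if $As_j\le m$, and an action of $S$ otherwise.

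By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every estimate in every iteration $j$ is accurate to within $2^{-j-2}$. The complementary event adds at most 1 to the regret. On the good event, an optimal action survives, and all gaps in $S$ after iteration $j$ are at most $2^{-j}$. The regret of this stage is therefore
$$\sum_jO\big(m\,\mathbb E\Delta_{\hat a}+As_j2^{-j}\big)=O\Big(\Lambda\log\frac2\varepsilon+A+\frac{A\ln(AT)}{m\varepsilon}\Big)=O(\Lambda\sqrt L).$$

**Stage 3.** Run Knockout$(S,b,L)$ with fresh randomness, and play the winner until the end. On the good event, Lemma 7 applies. Since $T\le mL$, the regret of this stage is
$$O\Big(\Lambda\sqrt L+\frac{T\Lambda}{m\sqrt L}\Big)=O(\Lambda\sqrt L).$$
Adding the three stages proves part 2. ∎
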